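\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\cH}{\mathcal H}
\newcommand{\hy}{\widehat y}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Optimal number of random features for online multi-kernel learning against adaptive adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online least squares regression in a reproducing kernel Hilbert space, $T^{1/2}$ random Fourier features give regret $O(T^{1/2}\ln T)$ on every sequence fixed in advance. We determine the number of features needed when the data may depend on earlier predictions. Over translation invariant kernels in arbitrary dimension, the minimax regret with $m$ features is $\min\{T,\,T^{1/2}+T^{4/3}m^{-2/3}\}$ up to absolute constants. Thus with $T^{1/2}$ features every algorithm can be forced to linear regret, and the optimal regret requires $T^{5/4}$ features. For dictionaries of Gaussian kernels, $T^{3/4}$ features per kernel are necessary and, up to logarithmic factors, sufficient. If the label may also depend on the current prediction, these two numbers become $T^{3/2}$ and $T$. The upper bounds are attained by a noisy first order method whose cost is linear in $m$. The lower bounds allow any distribution of frequencies and unlimited computation.
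\end{abstract}

\section{Introduction}\label{sec:1}
Online regression in a reproducing kernel Hilbert space (RKHS) is a game between a learner and an adversary who supplies the data. Vovk \cite{Vovk2006} showed that the regret with respect to a ball can be kept at $O(T^{1/2})$ over $T$ rounds, and that this order is optimal. His learner is deterministic, so the guarantee holds however the data are produced. The price is that all past examples are stored and used in each round.

Random Fourier features \cite{Rahimi2007} are a standard way to avoid this price. The learner draws $m$ frequencies once and then solves a linear problem of fixed size \cite{Lu2016,Shen2019}. Rokhlin and Gurtovaya \cite{Rokhlin2025} combined such features with the Vovk-Azoury-Warmuth (VAW) forecaster \cite{Vovk2001,Azoury2001}. Their two-level algorithm VAW$^2$ competes with every kernel of a finite dictionary. It has expected regret $O(T^{1/2}\ln T)$ with only $m\propto T^{1/2}$ features per kernel, whatever the dimension of the inputs.

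This bound needs the data to be independent of the features. Independence is lost as soon as predictions influence later examples, as they do when a regression algorithm drives a contextual bandit policy \cite{Foster2020}. The known alternatives give up part of the advantage. Uniform approximation of the kernel \cite{Rahimi2007,Lu2016,Shen2019} brings in the dimension and the diameter of the domain. The method of \cite{Livni2017} uses fresh features, but stores the examples and makes about $T^2$ feature evaluations. The projection methods of \cite{Jezequel2019,Li2023} reduce the cost under assumptions on the decay of eigenvalues.

We find how many random features the original game requires. Table \ref{tab:1} gives the answer for an \emph{adaptive} adversary, who sees past predictions, and for a \emph{reactive} one, who also sees the current prediction before choosing the label, as in \cite{Vovk2006}. In each case we obtain the whole trade-off between $m$ and the regret. We know of no earlier matching bounds for either adversary. For a general kernel the learner needs more features than there are examples. For Gaussian kernels and an adaptive adversary, a cost per round sublinear in $T$ remains possible without any assumption on the inputs.

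\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Adversary & Translation invariant kernels & Gaussian kernels, per kernel\\
\midrule
oblivious & $T^{1/2}$ & $T^{1/2}$\\
adaptive & $T^{5/4}$ & $T^{3/4}$\\
reactive & $T^{3/2}$ & $T$\\
\bottomrule
\end{tabular}
\caption{Number of features for regret of order $T^{1/2}$. The first row is the sufficient number from \cite{Rokhlin2025}, where the regret has an extra factor $\ln T$. The other entries are necessary and sufficient, up to constants for general kernels and up to logarithmic factors for Gaussian ones.}
\label{tab:1}
\end{table}

Our algorithm hides its features by adding noise to the predictions. This idea comes from adaptive data analysis \cite{Dwork2015,Bassily2016}. It was applied to the internal randomness of streaming algorithms in \cite{Hassidim2020}, and to prediction with expert advice under a memory constraint in \cite{Peng2023}, which also proves a lower bound for that problem. The general theory answers $T$ bounded queries with accuracy about $T^{1/4}m^{-1/2}$, and charging this error to every round leads to $m\approx T^{3/2}$. We do not require the individual answers to be accurate. We use only a one-sided multiplicative estimate for a single function of the final residuals. Our main lower bound is related to attacks on linear sketches \cite{Hardt2013,Ahmadian2025}, interactive fingerprinting codes \cite{Steinke2015} and the score attack \cite{Cai2023}. In it the adversary runs online gradient ascent to find a direction that the features do not see.

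Section \ref{sec:2} describes the game and lists the known facts that we use. Section \ref{sec:3} gives the upper bounds for general kernels (Theorem \ref{th:1}) and Gaussian kernels (Theorem \ref{th:2}), the lower bound (Theorem \ref{th:3}), and the minimax rate (Theorem \ref{th:4}). That lower bound uses inputs of high dimension. Section \ref{sec:4} shows that the threshold $T^{3/4}$ appears already on the real line, for linear learners and for learners with limited memory (Theorem \ref{th:5}). Open questions are collected in Section \ref{sec:5}.

\section{Preliminaries}\label{sec:2}
We write $\|\cdot\|$ for the Euclidean norm and $\Pi_B$ for the projection onto the centered ball of radius $B$. On the real line $\Pi_1$ is truncation to $[-1,1]$. The letter $c$ denotes positive absolute constants.

Let $(\Theta,P)$ be a probability space, and let $\phi$ be a measurable map from $\mathbb R^d\times\Theta$ to the unit ball of a Euclidean space. The RKHS $\cH$ of the kernel
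\begin{equation}\label{eq:kernel}
k(x,x')=\int\langle\phi(x,\theta),\phi(x',\theta)\rangle\,P(d\theta)
\end{equation}
consists of the functions
\begin{equation}\label{eq:rep}
f(x)=\int\langle\alpha(\theta),\phi(x,\theta)\rangle\,P(d\theta),\qquad \alpha\in L_2(P),
\end{equation}
and $\alpha$ can be chosen with $\|\alpha\|_{L_2(P)}=\|f\|_\cH$ (see, e.g., \cite{Bach2017}). Put $B_R(\cH)=\{f:\|f\|_\cH\le R\}$. Translation invariant kernels are assumed continuous and normalized by $k(x,x)=1$. By Bochner's theorem they have the form (\ref{eq:kernel}) with the Fourier features $\phi(x,\theta)=(\cos\langle\theta,x\rangle,\sin\langle\theta,x\rangle)$.

The game has a known number $T$ of rounds. In round $t$ the adversary reveals $x_t\in\mathbb R^d$, the learner predicts $\hy_t$, and the adversary reveals $y_t\in[-1,1]$. The players have independent private random seeds. In particular, the adversary is never shown the features. The adversary is called
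\begin{itemize}
\item \emph{oblivious}, if $(x_t,y_t)$ is a function of its seed;
\item \emph{adaptive}, if $(x_t,y_t)$ is a function of its seed and $\hy_1,\dots,\hy_{t-1}$;
\item \emph{reactive}, if in addition $y_t$ may depend on $\hy_t$.
\end{itemize}
With the residuals $a_t=y_t-\hy_t$, convexity gives the following estimate of the regret:
\begin{equation}\label{eq:regret}
R_T(f):=\frac12\sum_{t=1}^T(\hy_t-y_t)^2-\frac12\sum_{t=1}^T(f(x_t)-y_t)^2\le\sum_{t=1}^T a_tf(x_t)-\sum_{t=1}^T a_t\hy_t.
\end{equation}

A \emph{learner with $m$ projections} draws a matrix $\Omega\in\mathbb R^{m\times d}$ before the game, from any distribution. Its prediction $\hy_t$ is an arbitrary measurable function of its seed, the past examples $(x_s,y_s)_{s<t}$, and $\Omega x_t$. This covers every algorithm built on $m$ fixed Fourier frequencies, whether they are independent, reweighted or structured. It also covers networks with a frozen first layer of width $m$.

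We use three known results.
\begin{itemize}
\item For $N$ experts with predictions in $[-1,1]$, the exponentially weighted average (EWA) forecaster has, on every sequence, regret at most $4\ln N$ to each expert in the loss $\frac12(\hy-y)^2$ \cite[Section 3.3]{Cesa2006}.
\item Gaussian hypercontractivity \cite[Section 11.1]{ODonnell2014}. If $\omega,\omega'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, $0\le\rho\le1$, then for $g\ge0$
\begin{equation}\label{eq:hyper}
\E\, g(\omega)g(\omega')\le\bigl(\E\, g(\omega)^{1+\rho}\bigr)^{2/(1+\rho)}.
\end{equation}
\item The Dubins-Savage inequality \cite{Dubins1965}. If $M_t$ is a martingale with $M_0=0$, whose increments have finite conditional variances $V_t$, then for $a,b>0$
\begin{equation}\label{eq:DS}
\Prob\Bigl(M_t\ge a+b\sum_{s\le t}V_s\ \text{ for some } t\Bigr)\le\frac1{1+ab}.
\end{equation}
\end{itemize}

Call a translation invariant kernel \emph{decaying} if $k(x,x')\to0$ as $\|x-x'\|\to\infty$. Gaussian and Laplacian kernels are examples. For such a kernel there are arbitrarily large \emph{separated} sets of points, by which we mean that the Gram matrix satisfies $K\succeq I/2$. Any vector $F$ of values on a separated set is interpolated by a function with $\|f\|_\cH^2=F^\top K^{-1}F\le2\|F\|^2$. This gives the classical lower bound (cf.\ \cite{Vovk2006}).

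\begin{lemma}\label{lem:1}
For a decaying kernel and any learner there are an oblivious adversary and $f\in B_1(\cH)$ such that $\E R_T(f)\ge\sqrt T/3$.
\end{lemma}
\begin{proof}
Take separated points $x_1,\dots,x_T$, independent uniform signs $y_t$, and $f\in B_1(\cH)$ with $f(x_t)=y_t/\sqrt{2T}$. The expected loss of the learner is at least $T/2$. Hence the regret, averaged over the signs, is at least $\sqrt{T/2}-1/4\ge\sqrt T/3$. Fix signs for which it is no smaller than this average.
\end{proof}

\section{Main results}\label{sec:3}
We start with one feature map $\phi$ and parameters $\eta,B,\sigma>0$. For every $\theta\in\Theta$ define
\begin{equation}\label{eq:G}
G_t(\theta)=\sum_{s=1}^t a_s\phi(x_s,\theta),\qquad q_t(\theta)=\bigl\langle\Pi_B(\eta G_{t-1}(\theta)),\phi(x_t,\theta)\bigr\rangle.
\end{equation}
The \emph{noisy dual averaging} (NDA) algorithm draws independent $\theta_1,\dots,\theta_m\sim P$, stores the vectors $G_t(\theta_i)$, and predicts
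\begin{equation}\label{eq:NDA}
\hy_t=\Pi_1(u_t),\qquad u_t=\overline q_t+\sigma Z_t,\qquad \overline q_t=\frac1m\sum_{i=1}^m q_t(\theta_i),
\end{equation}
where $Z_t$ are independent standard normal variables. The residuals are computed from the noisy predictions. Therefore the functions $G_t$ and $q_t$ are determined by the public record of the game. Note that $|a_t|\le2$, $\|G_T\|\le2T$ and $|q_t|\le B$.

The analysis uses the Huber function
\[ h(g)=\max_{\|w\|\le B}\Bigl(\langle w,g\rangle-\frac{\|w\|^2}{2\eta}\Bigr). \]
It is non-negative, $h(0)=0$, and its gradient $\Pi_B(\eta g)$ is $\eta$-Lipschitz. For $\Lambda>0$ and $\|g\|\le2T$, the choices $w=\alpha/\Lambda$ and $w=0$ show that
\begin{equation}\label{eq:point}
\langle\alpha,g\rangle-\Lambda h(g)\le
\begin{cases}
\|\alpha\|^2/(2\eta\Lambda),&\text{if }\|\alpha\|\le\Lambda B,\\
2T\|\alpha\|,&\text{for all }\alpha.
\end{cases}
\end{equation}
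To treat both adversaries at once, put
\[ (\beta,\Delta)=(1/3,\ \sigma^2)\ \text{ in the adaptive case},\qquad(\beta,\Delta)=(1/4,\ 2\sigma)\ \text{ in the reactive case}. \]
The next lemma replaces the features used by the learner with a fresh one.

\begin{lemma}\label{lem:2}
Let $\mu=2B\sqrt T/(m\sigma)$, and let $\theta\sim P$ be independent of the game. There is a random variable $\Lambda>0$ such that
\begin{gather}
\E\sum_{t=1}^T a_t\hy_t\ge\E\bigl[\Lambda h(G_T(\theta))\bigr]-2\eta T-T\Delta,\label{eq:master}\\
\E(\Lambda^{-s}\mid\theta)\le e^{s^2\mu^2},\qquad s\ge1.\label{eq:moments}
\end{gather}
\end{lemma}
\begin{proof}
If $u_t>1$, then $a_t\le0$ and $\hy_t<u_t$. The case $u_t<-1$ is symmetric. So in all cases
\[ a_t\hy_t\ge a_tu_t=a_t\overline q_t+\sigma a_tZ_t. \]
For a reactive adversary $\E a_tZ_t\ge-2$. For an adaptive one $(y_t,\overline q_t)$ is independent of $Z_t$, and
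\[ \E a_tZ_t=-\E\bigl[(\Pi_1(\overline q_t+\sigma Z_t)-\Pi_1(\overline q_t))Z_t\bigr]\ge-\sigma. \]
Smoothness of $h$ gives $h(G_t(\theta_i))\le h(G_{t-1}(\theta_i))+a_tq_t(\theta_i)+2\eta$. Sum over $t$ and average over $i$. Since the $\theta_i$ enter the game symmetrically,
\begin{equation}\label{eq:sample}
\E\sum_{t=1}^T a_t\hy_t\ge\E h(G_T(\theta_1))-2\eta T-T\Delta.
\end{equation}

Now fix the seed of the adversary. Then $q_t(\cdot)$ is determined by $u_1,\dots,u_{t-1}$, and $G_T(\cdot)$ by $u=(u_1,\dots,u_T)$, through maps that do not involve $\theta_1,\dots,\theta_m$. Given also $\theta,\theta_1,\dots,\theta_m$, the density of $u$ is
\[ (2\pi\sigma^2)^{-T/2}\prod_{t=1}^T\exp\bigl(-(u_t-\overline q_t)^2/(2\sigma^2)\bigr). \]
If the learner uses $\theta$ in place of $\theta_1$, then $\overline q_t$ in this formula is shifted by $\sigma\delta_t$, where
\[ \delta_t=\frac{q_t(\theta)-q_t(\theta_1)}{m\sigma},\qquad\sum_{t=1}^T\delta_t^2\le\mu^2. \]
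The ratio of the new density to the old one is $\Lambda=\exp\sum_t(\delta_tZ_t-\delta_t^2/2)$. Thus $\E[\Lambda h(G_T(\theta))]$ is the expectation of $h(G_T(\theta))$ in the game whose first feature is $\theta$. It equals $\E h(G_T(\theta_1))$, and (\ref{eq:sample}) becomes (\ref{eq:master}). Finally,
\[ \Lambda^{-s}=\exp\Bigl(\sum_t\bigl(-s\delta_tZ_t-s^2\delta_t^2/2\bigr)\Bigr)\exp\Bigl(\frac{s^2+s}2\sum_t\delta_t^2\Bigr). \]
The first factor has conditional mean one, because $\delta_t$ is bounded and predictable. This proves (\ref{eq:moments}).
\end{proof}

Now take a dictionary of $N$ kernels of the form (\ref{eq:kernel}), with spaces $\cH_1,\dots,\cH_N$. We keep the two-level scheme of \cite{Rokhlin2025}. Each kernel gets an independent copy of NDA with its own residuals, and the $N$ predictions are combined by EWA. We call this algorithm NDA-EWA.

\begin{theorem}\label{th:1}
Let $\eta=T^{-1/2}$, $B=(m^2/T)^\beta$ and $\sigma=2B\sqrt T/m$. Against any adaptive ($\beta=1/3$) or reactive ($\beta=1/4$) adversary, NDA-EWA satisfies
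\begin{equation}\label{eq:th1}
\E R_T(f)\le6\bigl(1+\|f\|_{\cH_j}^2\bigr)\Bigl(\sqrt T+T\bigl(T/m^2\bigr)^\beta\Bigr)+4\ln N
\end{equation}
for all $j$ and $f\in\cH_j$. In particular, for $f\in B_R(\cH_j)$ the expected regret is $O((1+R^2)\sqrt T+\ln N)$, if $m\propto T^{5/4}$ in the adaptive case and $m\propto T^{3/2}$ in the reactive case.
\end{theorem}
\begin{proof}
From the viewpoint of expert $j$, the adversary, the other experts and EWA together form an adversary of the same type. Since EWA adds at most $4\ln N$, it is enough to consider $N=1$.

Represent $f$ by (\ref{eq:rep}) with $\|\alpha\|_{L_2(P)}=\|f\|_\cH$. Then $\E\sum_ta_tf(x_t)=\E\langle\alpha(\theta),G_T(\theta)\rangle$, and (\ref{eq:regret}), (\ref{eq:master}) give
\begin{equation}\label{eq:dual}
\E R_T(f)\le\E\bigl[\langle\alpha(\theta),G_T(\theta)\rangle-\Lambda h(G_T(\theta))\bigr]+2\eta T+T\Delta.
\end{equation}
If $\|\alpha\|>\Lambda B$, then $2T\|\alpha\|\le2T\|\alpha\|^2/(\Lambda B)$. So by (\ref{eq:point}) the expression in square brackets never exceeds
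\begin{equation}\label{eq:point2}
\frac{\|\alpha(\theta)\|^2}{\Lambda}\Bigl(\frac1{2\eta}+\frac{2T}B\Bigr).
\end{equation}
Here $\mu=1$, and $\E(\Lambda^{-1}\mid\theta)\le e$ by (\ref{eq:moments}). Hence
\[ \E R_T(f)\le e\|f\|_\cH^2\Bigl(\frac{\sqrt T}2+2T(T/m^2)^\beta\Bigr)+2\sqrt T+T\Delta. \]
It remains to note that $\Delta=4(T/m^2)^\beta$ for both adversaries.
\end{proof}

With Fourier features, NDA-EWA needs $O(Nmd)$ time and space per round and stores no examples. A little more noise allows the comparator to be chosen after the game. Markov's inequality and (\ref{eq:moments}) with $s=1/(2\mu^2)$ show that
\begin{equation}\label{eq:tail}
\Prob(\Lambda<1/e)\le1/T,\qquad\text{if}\quad\sigma=4B\sqrt{T\ln(eT)}/m.
\end{equation}
For $N=1$ and $\alpha=G_T/\|G_T\|_{L_2(P)}$ (with $0/0=0$), the right-hand side of (\ref{eq:dual}) bounds $\E\sup_{f\in B_1(\cH)}R_T(f)$. Use (\ref{eq:point2}) on the event $\{\Lambda\ge1/e\}$. By (\ref{eq:point}) and the Cauchy-Schwarz inequality, its complement contributes at most $2\sqrt T$. With $B=(m^2/(T\ln(eT)))^\beta$ we get
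\[ \E\sup_{f\in B_1(\cH)}R_T(f)=O\Bigl(\sqrt T+T\bigl(T\ln(eT)/m^2\bigr)^\beta\Bigr). \]

The term $2T/B$ in (\ref{eq:point2}) pays for comparators whose coefficients are large on a rare set of features. For the Gaussian kernel it can be removed by multiplying Fourier features in several layers. The architecture is that of multiplicative filter networks \cite{Fathony2021}, and the random mixing between layers is in the spirit of tensor sketches \cite{Ahle2020,Rakhshan2020}. We need only the following property.

\begin{lemma}\label{lem:3}
Let $k(x,x')=e^{-\|x-x'\|^2/2}$, and let $L\ge1$ be an integer. There is a random feature map with $\|\phi\|\le1$, which depends on $x$ through $256L^3$ linear forms and is computable in time $O(L^3d+L^5)$, such that for all $x_1,\dots,x_T\in\mathbb R^d$ and $a\in\mathbb R^T$
\begin{equation}\label{eq:L1}
\sup_{f\in B_1(\cH)}\sum_{t=1}^Ta_tf(x_t)\le4\,\E_\theta\Bigl\|\sum_{t=1}^Ta_t\phi(x_t,\theta)\Bigr\|+2e^{-L}\|a\|_1.
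\end{equation}
\end{lemma}
\begin{proof}
Put $D=256L^2$. Let $\theta$ consist of independent vectors $\omega_{l,j}\sim\mathcal N(0,I_d/L)$, $l\le L$, $j\le D$, and independent $D\times D$ matrices $\Gamma_1,\dots,\Gamma_L$ with i.i.d.\ circular complex Gaussian entries of variance $1/D$. Define
\[ \xi(x)=D^{-1/2}\,\Gamma_LF_L(x)\cdots\Gamma_1F_1(x)\mathbf 1,\qquad F_l(x)=\operatorname{diag}\bigl(e^{i\langle\omega_{l,j},x\rangle}\bigr)_{j=1}^D, \]
and $\phi(x,\theta)=\frac12\Pi_2(\xi(x))\in\mathbb C^D=\mathbb R^{2D}$.

Let $p(\omega)=\sum_ta_te^{i\langle\omega,x_t\rangle}$ and $V=\sum_{s,t}a_sa_tk(x_s,x_t)$. The left-hand side of (\ref{eq:L1}) is $\sqrt V$, and $\E|p(\omega)|^2=V$ for a standard Gaussian $\omega$. We may assume that $\sqrt V>e^{-L}\|a\|_1$. Then $|p|^2\le e^{2L}V$.

For a path $I\in\{1,\dots,D\}^{L+1}$ put
\[ \gamma_I=\prod_{l=1}^L\Gamma_l(I_{l+1},I_l),\qquad p_I=p\Bigl(\sum_{l=1}^L\omega_{l,I_l}\Bigr). \]
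The $j$-th coordinate of $X=\sum_ta_t\xi(x_t)$ is $D^{-1/2}\sum_{I:\,I_{L+1}=j}\gamma_Ip_I$. The variables $\gamma_I$ are orthogonal and $\E|\gamma_I|^2=D^{-L}$. Hence $\E\|X\|^2=V$. By Wick's formula,
\[ \E\|X\|^4=D^{-2L-2}\sum n(I,J,I',J')\,\E\,p_Ip_J\overline{p_{I'}p_{J'}}, \]
where the sum is over paths with $I'_{L+1}=I_{L+1}$, $J'_{L+1}=J_{L+1}$. Here $n$ counts the ways to match, in each layer, the edges of $(I',J')$ with the equal edges of $(I,J)$, either straight or crosswise.

Let $\chi$ be the number of $l\le L+1$ with $I_l=J_l$. Read from the last vertex, a matching starts straight and can change its type only at a common vertex of $I$ and $J$. The sequence of types determines $(I',J')$, so $\sum_{I',J'}n\le2^\chi$. Moreover, $n$ is symmetric in the two pairs, and $2|p_Ip_Jp_{I'}p_{J'}|\le|p_Ip_J|^2+|p_{I'}p_{J'}|^2$. Therefore
\[ \E\|X\|^4\le D^{-2L-2}\sum_{I,J}2^\chi\,\E|p_I|^2|p_J|^2. \]
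The arguments of $p_I$ and $p_J$ are standard Gaussian vectors with correlation $\rho\le\chi/L$. By (\ref{eq:hyper}),
\[ \E|p_I|^2|p_J|^2\le\bigl(V(e^{2L}V)^\rho\bigr)^{2/(1+\rho)}\le V^2e^{4\chi}. \]
For uniformly chosen $I,J$ the variable $\chi$ is binomial with parameters $L+1$ and $1/D$. Thus
\[ \E\|X\|^4\le V^2\bigl(1+(2e^4-1)/D\bigr)^{L+1}\le eV^2. \]
H\"older's inequality $\E\|X\|^2\le(\E\|X\|)^{2/3}(\E\|X\|^4)^{1/3}$ now gives $\sqrt V\le\sqrt e\,\E\|X\|$.

Finally we account for the projection $\Pi_2$. The matrices $F_l(x)$ are unitary, so $\|\xi(x)\|^2$ is a product of $L$ independent gamma variables with shape $D$ and mean one. It follows that $\E\|\xi(x)\|^{4L}=\prod_{j<2L}(1+j/D)^L\le e^{L/128}$, and
\[ \E\|\xi(x)-2\phi(x,\theta)\|\le2^{1-4L}e^{L/128}\le e^{-L}. \]
So $\E\|X\|\le2\E\|\sum_ta_t\phi(x_t,\theta)\|+e^{-L}\|a\|_1$, which yields (\ref{eq:L1}).
\end{proof}

\begin{theorem}\label{th:2}
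Let $k_j(x,x')=e^{-\|A_j(x-x')\|^2/2}$, $j=1,\dots,N$, where $A_j$ are arbitrary matrices. Let $R>0$, $T\ge2$, $L=\lceil\ln T\rceil$ and $m\ge256L^3$. Run NDA-EWA with $m_0=\lfloor m/(256L^3)\rfloor$ features $\phi(A_jx,\theta)$ from Lemma \ref{lem:3} for each kernel, and with
\[ \eta=4R/\sqrt T,\qquad B=4eR,\qquad\sigma=4B\sqrt{T\ln(eT)}/m_0. \]
This learner uses at most $m$ projections per kernel, and for every $j$
\begin{equation}\label{eq:th2}
\E\sup_{f\in B_R(\cH_j)}R_T(f)\le26R\sqrt T+4\ln N+
\begin{cases}
O\bigl(R^2T^2m^{-2}\ln^7T\bigr)&\text{in the adaptive case},\\
O\bigl(RT^{3/2}m^{-1}\ln^{7/2}T\bigr)&\text{in the reactive case}.
\end{cases}
\end{equation}
For fixed $R$ the bound is $O(\sqrt T+\ln N)$, if $m\propto T^{3/4}\ln^{7/2}T$ and $m\propto T\ln^{7/2}T$ respectively.
\end{theorem}
\begin{proof}
As in Theorem \ref{th:1}, it is enough to treat one expert. Replacing $x_t$ by $A_jx_t$, we may assume that $A_j=I$. Put $\alpha(\theta)=4R\,G_T(\theta)/\|G_T(\theta)\|$. Since $2e^{-L}\|a\|_1\le4$, Lemma \ref{lem:3} gives, for every outcome of the game,
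\[ \sup_{f\in B_R(\cH)}\sum_ta_tf(x_t)\le\E_\theta\langle\alpha(\theta),G_T(\theta)\rangle+4R. \]
Lemma \ref{lem:2} holds for any feature map bounded by one. Hence the expected supremum of the regret is at most $4R$ plus the right-hand side of (\ref{eq:dual}). On $\{\Lambda\ge1/e\}$ we have $\|\alpha\|\le4R\le\Lambda B$, and (\ref{eq:point}) bounds the square bracket by $2eR\sqrt T$. On the complement the bracket is at most $8RT$, and by (\ref{eq:tail}) this event has probability at most $1/T$. The total is at most
\[ (2e+8)R\sqrt T+12R+T\Delta\le26R\sqrt T+T\Delta. \]
Substituting $\sigma=O(R\sqrt T\,m^{-1}\ln^{7/2}T)$ gives (\ref{eq:th2}).
\end{proof}

Once the matrices $A_j$ are absorbed into the frequencies, this algorithm takes $O(Nm(d+\ln^2T))$ time and space per round.

We turn to the lower bounds. Let $n=8m$ and $d=Nn$. Split $x\in\mathbb R^d$ into blocks $x^{(1)},\dots,x^{(N)}\in\mathbb R^n$, and consider the Gaussian dictionary
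\begin{equation}\label{eq:dict}
k_j(x,x')=\exp\bigl(-\|x^{(j)}-x'^{(j)}\|^2/2\bigr),\qquad j=1,\dots,N.
\end{equation}
Fix $R\in(0,1]$ and a learner with $Nm$ projections, which may mix the blocks in any way. We may assume that $|\hy_t|\le1$. Indeed, the adversary can truncate the predictions itself, and truncation does not increase the loss. First we find a direction that the learner does not see.

\begin{lemma}\label{lem:4}
After a deterministic renumbering of blocks and coordinates, there are a number $W>0$ and an event $\mathcal A$, determined by $\Omega$, such that $\Prob(\mathcal A)\ge2/3$, and on $\mathcal A$ the kernel of $\Omega$ contains a vector
\[ \nu=(1,v,w)\in\mathbb R\times\mathbb R^{n-1}\times\mathbb R^{d-n},\qquad\|v\|\le1,\quad\|w\|_1\le W. \]
\end{lemma}
\begin{proof}
Let $E_j$ be the coordinate subspace of block $j$, let $U_j$ be its intersection with the row space of $\Omega$, and let $P_j$ be the orthogonal projector onto $U_j$. The $U_j$ are mutually orthogonal, so $\sum_j\operatorname{tr}P_j\le Nm$. Hence some coordinate vector of some block, say $e_1\in E_1$, satisfies $\E\|P_1e_1\|^2\le m/n=1/8$. With probability at least $3/4$ we have $\|P_1e_1\|^2\le1/2$. Then the first coordinate of $e'=e_1-P_1e_1$ equals $\|e'\|^2\ge1/2$. So $e'/\|e'\|^2$, as a vector of $E_1$, has the form $(1,v)$ with $\|v\|\le1$.

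A vector of $E_1$ is orthogonal to $\ker\Omega$ exactly when it lies in $U_1$. Thus the projection of $\ker\Omega$ onto $E_1$ is $E_1\cap U_1^\perp$, and $(1,v)$ extends to a vector $(1,v,w)\in\ker\Omega$. Take the extension of least Euclidean norm, and choose $W$ large enough.
\end{proof}

The comparator will be
\[ f(x)=R\,x_1e^{-\|x^{(1)}\|^2/2}. \]
It is $R$ times the derivative of $k_1(x,x')$ in $x_1'$ at $x'=0$. So $\|f\|_{\cH_1}=R$, and $|f|\le e^{-1/2}<2/3$. Put $r_t=f(x_t)-\hy_t$.

The adversary does not know $v$, and keeps an estimate $z_t$ in the unit ball of $\mathbb R^{n-1}$. It plays
\begin{equation}\label{eq:input}
x_t=(p_t,\ p_tz_t+g_t,\ g_t').
\end{equation}
All coordinates of $p_t\in\mathbb R$, $g_t\in\mathbb R^{n-1}$, $g'_t\in\mathbb R^{d-n}$ are fresh independent Laplace variables, with densities proportional to $e^{-8|s|}$, $e^{-8\sqrt n|s|}$ and $e^{-R|s|/(8W)}$ respectively. Given a step $\gamma>0$ and a $C^1$ function $\psi$ with $\psi(0)=0$, $0\le\psi'\le1$, the estimate is updated by
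\[ z_1=0,\qquad z_{t+1}=\Pi_1\bigl(z_t+\gamma\psi(r_t)\zeta_t\bigr),\qquad\zeta_t=n^{-1/2}\sign g_t, \]
where the sign is taken coordinate-wise. Expanding $\|z_{t+1}-v\|^2$ and using $\|\zeta_t\|\le1$, we get on $\mathcal A$ the usual bound for gradient ascent:
\begin{equation}\label{eq:OGD}
\sum_{s\le t}\psi(r_s)\langle v-z_s,\zeta_s\rangle\le\frac1{2\gamma}+\frac\gamma2\sum_{s\le t}\psi(r_s)^2.
\end{equation}
Let $\E_t$ be the expectation conditional on the seed of the learner and on the rounds before $t$.

\begin{lemma}\label{lem:5}
Put $S_t=\sign p_t+n\langle v-z_t,\zeta_t\rangle$. On the event $\mathcal A$,
\[ 8\,\E_t[\psi(r_t)S_t]\ge R\bigl(\E_t\psi'(r_t)-1/2\bigr). \]
\end{lemma}
\begin{proof}
Under $\E_t$ the prediction is a function of $\Omega x_t$, so it is constant on lines parallel to $\nu$. Along these lines $\psi(r_t)$ is bounded and has the bounded derivative $\psi'(r_t)\partial_\nu f$. Moving $x_t$ in the direction $\nu$ moves $(p_t,g_t,g_t')$ in the direction $(1,v-z_t,w)$. Hence the derivative of the log-density of $x_t$ along $\nu$ is $-8S_t-R\langle w,\sign g_t'\rangle/(8W)$. Integrate by parts on each line. Since $|\psi(r_t)|\le2$,
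\[ \E_t[\psi'(r_t)\partial_\nu f(x_t)]\le8\,\E_t[\psi(r_t)S_t]+R/4. \]
On the other hand, $\|(1,v)\|\le\sqrt2$ implies
\[ \partial_\nu f(x)=R\bigl(1-x_1\langle(1,v),x^{(1)}\rangle\bigr)e^{-\|x^{(1)}\|^2/2}\ge R\bigl(1-2\|x^{(1)}\|^2\bigr). \]
Also $\E_t\|x_t^{(1)}\|^2\le2\E p_t^2+\E\|g_t\|^2\le6/64<1/8$. As $0\le\psi'\le1$, we obtain $\E_t[\psi'(r_t)\partial_\nu f(x_t)]\ge R(\E_t\psi'(r_t)-1/4)$, and the lemma follows.
\end{proof}

So the error of the learner is correlated either with $\sign p_t$, which the labels can exploit, or with $\langle v-z_t,\zeta_t\rangle$, which moves $z_t$ towards $v$.

\begin{theorem}\label{th:3}
Consider the dictionary (\ref{eq:dict}) and let $0<R\le1$. For every learner with $Nm$ projections there are $j$ and $f\in B_R(\cH_j)$ such that
\begin{align}
\E R_T(f)&\ge c\min\{RT,\ R^2T^2/m^2\}-100&&\text{for some adaptive adversary},\label{eq:low1}\\
\E R_T(f)&\ge c\min\{RT,\ RT^{3/2}/m\}&&\text{for some reactive adversary}.\label{eq:low2}
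\end{align}
Moreover, an adaptive adversary with noiseless labels $y_t=f(x_t)$ can force $\E R_T(f)\ge cR^2\min\{T,T^2/m^2\}$.
\end{theorem}
\begin{proof}
All three adversaries use the inputs (\ref{eq:input}). The regret of round $t$ equals $r_t^2/2+r_t(y_t-f(x_t))$.

To prove (\ref{eq:low1}), take $0<\kappa\le1/3$ and put
\[ y_t=f(x_t)+\kappa\sign p_t,\qquad\psi(r)=r,\qquad\gamma=\frac1{2\kappa n},\qquad H=1+\kappa n. \]
Fix a seed of the learner for which $\mathcal A$ occurs. By (\ref{eq:OGD}),
\[ R_t(f)=\sum_{s\le t}\Bigl(\frac{r_s^2}2+\kappa r_sS_s-\kappa nr_s\langle v-z_s,\zeta_s\rangle\Bigr)\ge\sum_{s\le t}X_s-\kappa^2n^2,\qquad X_s=\frac{r_s^2}4+\kappa r_sS_s. \]
Lemma \ref{lem:5} gives $\E_sX_s\ge\E_sr_s^2/4+\kappa R/16$. From $|r_s|\le2$ and $|S_s|\le1+2n$ we get $|X_s|\le2H|r_s|$, so the conditional variance of $X_s$ is at most $4H^2\E_sr_s^2$. Apply (\ref{eq:DS}) to $\sum_s(\E_sX_s-X_s)$ with $a=48H^2$ and $b=1/(16H^2)$. With conditional probability at least $3/4$,
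\begin{equation}\label{eq:path}
R_t(f)>\kappa Rt/16-49H^2\qquad\text{for all }t\le T.
\end{equation}
The unconditional probability of (\ref{eq:path}) is therefore at least $1/2$.

To control the remaining outcomes, let the adversary switch to $(x_t,y_t)=(0,0)$ for good once the regret falls to $-49H^2$ or below. This does not happen under (\ref{eq:path}). After the switch the regret cannot decrease, and before it one round decreases the regret by at most $\kappa^2/2$. So always $R_T(f)\ge-50H^2$, and
\[ \E R_T(f)\ge\kappa RT/32-50H^2\ge\kappa RT/32-100\kappa^2n^2-100. \]
For $\kappa=\min\{1/3,\,RT/(6400n^2)\}$ this is at least $\kappa RT/64-100$, which proves (\ref{eq:low1}).

For the other two claims put
\[ \delta=\frac R{32(1+n/\sqrt T)},\qquad\psi(r)=\delta\tanh(r/\delta),\qquad\gamma=\frac1{\delta\sqrt T}. \]
Then $|\psi|\le\delta$ and $\psi'(r)\ge1-|r|/\delta$. On $\mathcal A$, inequality (\ref{eq:OGD}) gives $\sum_t\psi(r_t)S_t\le\delta(T+n\sqrt T)=RT/32$. By Lemma \ref{lem:5}, for any rule of choosing the labels,
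\[ \frac{RT}4\ge R\Bigl(\frac T2-\frac1\delta\sum_t\E(|r_t|\mid\mathcal A)\Bigr),\qquad\text{whence}\qquad\sum_t\E|r_t|\ge\frac{\delta T}6. \]
The reactive adversary plays $y_t=\sign r_t$. The regret of each round is then at least $|r_t|/3$, and (\ref{eq:low2}) follows. For $y_t=f(x_t)$ the expected regret is $\frac12\sum_t\E r_t^2\ge\delta^2T/72$ by the Cauchy-Schwarz inequality.
\end{proof}

Thus, for $R\le1$, the terms of (\ref{eq:th2}) that depend on $m$ are optimal up to logarithmic factors until they reach the trivial bound $RT$. Sharing features between kernels does not help. Theorem \ref{th:3} with one block also applies to VAW$^2$. For a fixed dictionary containing a Gaussian kernel and $m\propto\sqrt T$, this algorithm uses $O(\sqrt T)$ projections. In dimension $O(\sqrt T)$ an adaptive adversary forces it to linear regret, even with noiseless labels. This is consistent with \cite{Rokhlin2025}, where the sequence is fixed.

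The dependence on $R$ in Theorem \ref{th:3} shows that Theorem \ref{th:1} is sharp as well. Define
\[ \mathcal V(T,m)=\sup_k\ \inf_{\text{learner}}\ \sup_{\text{adversary}}\ \sup_{f\in B_1(\cH)}\E R_T(f). \]
Here $k$ ranges over translation invariant kernels in all dimensions, and the learner, who knows $k$, has $m$ projections.

\begin{theorem}\label{th:4}
For all $T,m\ge1$, up to absolute constant factors,
\[ \mathcal V(T,m)\asymp
\begin{cases}
\min\{T,\ \sqrt T+T^{4/3}m^{-2/3}\}&\text{for adaptive adversaries},\\
\min\{T,\ \sqrt T+T^{5/4}m^{-1/2}\}&\text{for reactive adversaries}.
\end{cases} \]
\end{theorem}
\begin{proof}
Both expressions equal $\min\{T,\sqrt T+Q\}$ with $Q=T(T/m^2)^\beta$. The upper bound follows from Theorem \ref{th:1} with $N=1$ and Fourier features, since the zero prediction has regret at most $T$.

By Lemma \ref{lem:1}, $\mathcal V\ge\sqrt T/3$. So it suffices to show that $\mathcal V\ge c\min\{T,Q\}-100$. For $m\le\sqrt T$ this is Theorem \ref{th:3} with $N=R=1$. For $m>T^2$ we have $Q\le\sqrt T$, and Lemma \ref{lem:1} is enough. In the remaining range put
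\[ N=\lceil(m^2/T)^{2\beta}\rceil\le m,\qquad m'=\lceil m/N\rceil\le2m/N,\qquad R=N^{-1/2}. \]
Take $k=N^{-1}(k_1+\dots+k_N)$, where $k_j$ are the kernels (\ref{eq:dict}) with blocks of size $8m'$. This kernel is translation invariant, and $B_R(\cH_j)\subset B_1(\cH)$. The learner has at most $Nm'$ projections, so Theorem \ref{th:3} applies with $m'$ in place of $m$. We have $RT\ge Q/\sqrt2$. For $\beta=1/3$,
\[ R^2T^2/m'^2\ge NT^2/(4m^2)\ge Q/4. \]
For $\beta=1/4$ we have $m'\le2\sqrt T$, so that $RT^{3/2}/m'\ge RT/2$. This completes the proof.
\end{proof}

\section{Lower bounds on the real line}\label{sec:4}
Theorem \ref{th:3} uses inputs whose dimension is proportional to the number of projections. For unrestricted learners this is unavoidable, since $d$ projections determine $x_t$. We now show that the threshold $T^{3/4}$ persists for $d=1$ in two broad classes of algorithms.

A \emph{linear learner with $m$ features} draws an arbitrary random map $\Phi:\mathbb R^d\to\mathbb R^m$ before the game. It predicts $\langle w_t,\Phi(x_t)\rangle$, where $w_t$ is chosen before $x_t$ is seen, and may add conditionally centered noise. A \emph{learner with $m$ bits} carries at most $m$ bits from one round to the next. It is otherwise unrestricted, and has free access to the round number and to its private seed. In particular, it may redraw its features at any time.

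\begin{theorem}\label{th:5}
Let $k$ be a decaying kernel on $\mathbb R$. For every learner in the corresponding class there are an adaptive adversary and $f\in B_1(\cH)$ such that
\begin{align}
\E R_T(f)&\ge c\min\bigl\{T/\sqrt{m\ln(2m)},\ T^2/m^2\bigr\}&&\text{for linear learners with $m$ features},\label{eq:lin}\\
\E R_T(f)&\ge c\min\bigl\{T/m^{2/3},\ T^2/m^2\bigr\}&&\text{for learners with $m$ bits}.\label{eq:mem}
\end{align}
In both classes, regret $O(\sqrt T)$ requires $m$ to be at least of order $T^{3/4}$.
\end{theorem}
\begin{proof}
Put $D=128m$ and $\varepsilon=(2D)^{-1/2}=1/(16\sqrt m)$. For a small absolute constant $c_0\le1/512$ let
\[ \kappa=c_0\min\{(\ln(2m))^{-1/2},\ Tm^{-3/2}\}\qquad\text{or}\qquad\kappa=c_0\min\{m^{-1/6},\ Tm^{-3/2}\} \]
in the two cases. We must prove that $\E R_T(f)\ge c\kappa T/\sqrt m$. Both classes grow with $m$, so we may assume that $m$ exceeds an absolute constant. Then $\kappa<2\varepsilon$ is possible only if $T=O(m)$, and in that case Lemma \ref{lem:1} suffices. So let $\kappa\ge2\varepsilon$.

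Take separated points $\xi_0,\dots,\xi_D$ and a uniform vector $s\in\{-1,1\}^D$. Choose $f\in B_1(\cH)$ with $f(\xi_0)=0$ and $f(\xi_i)=\varepsilon s_i$ for $i\ge1$. It is enough to bound the regret averaged over $s$. We may assume that the predictions are square integrable, since otherwise the regret is infinite.

Divide the game into periods of length $\ell=\lceil512\kappa m^{3/2}\rceil\le T$. At the start of a period the adversary sets $z=0\in\mathbb R^D$. A round is \emph{active} if $\|z\|\le\kappa\sqrt D/2$. In an active round the adversary draws $i$ uniformly from $\{1,\dots,D\}$, and plays $x_t=\xi_i$ with a random label $y_t\in\{-1,1\}$ of mean $\kappa s_i-z_i$. Then it replaces $z_i$ by the projection of $z_i+\hy_t$ onto $[-1/4,1/4]$. In all other rounds, including those after the last full period, it plays $(\xi_0,0)$. These rounds have non-negative regret.

The regret of an active round is
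\[ \bigl(f(x_t)y_t-\varepsilon^2/2\bigr)-\bigl(\hy_ty_t-\hy_t^2/2\bigr). \]
The conditional mean of the first bracket is $\varepsilon\langle s,\kappa s-z\rangle/D-\varepsilon^2/2\ge\varepsilon\kappa/4$. In the second bracket we may replace $y_t$ by its conditional mean. If $z^+$ is the updated vector and $u\in[-1/4,1/4]^D$, then
\begin{equation}\label{eq:gain}
\hy_t(\kappa s_i-z_i)-\frac{\hy_t^2}2\le\hy_t(\kappa s_i-u_i)+\frac{\|z-u\|^2-\|z^+-u\|^2}2.
\end{equation}
We will choose $u$, depending only on $s$ and the features, so that the first term on the right has conditional mean zero. Let $\tau$ be the number of active rounds in a period, and let $\overline z$ be the final value of $z$. Summing (\ref{eq:gain}), we see that the expected regret of the period is at least
\[ \E\bigl[\varepsilon\kappa\tau/4+\|\overline z\|^2/4\bigr]-Y,\qquad Y=\E\bigl[\langle u,\overline z\rangle-\|\overline z\|^2/4\bigr]. \]
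Either $\tau=\ell$ or $\|\overline z\|>\kappa\sqrt D/2$. In both cases $\varepsilon\kappa\tau/4+\|\overline z\|^2/4\ge8\kappa^2m$. It remains to show that $Y\le4\kappa^2m$, for then the total regret is at least $4\kappa^2m\lfloor T/\ell\rfloor\ge c\kappa T/\sqrt m$.

For a linear learner let $P_\Phi$ be the orthogonal projector onto the subspace $\{(\langle w,\Phi(\xi_i)\rangle)_{i=1}^D:w\in\mathbb R^m\}$. It is independent of $s$. Put $u=\kappa P_\Phi s$ if this vector lies in $[-1/4,1/4]^D$, and $u=\kappa s$ otherwise. Then $\kappa s-u$ is orthogonal to the subspace, which gives the zero mean required in (\ref{eq:gain}). By Hoeffding's inequality the second case has probability at most $2De^{-1/(32\kappa^2)}\le1/D$, if $c_0$ is small. Hence $Y\le\E\|u\|^2\le\kappa^2(m+1)$.

For a learner with $m$ bits put $u=\kappa s$. For each fixed $z$ we have $\E_s\exp\bigl(\langle s,z\rangle/(2\kappa)-\|z\|^2/(8\kappa^2)\bigr)\le1$. The variational formula for relative entropy gives $Y\le2\kappa^2I(s;\overline z)$, where $I$ is mutual information. The vector $\overline z$ is determined by the seed of the learner, its memory at the start of the period, and the examples of the period. The seed and the memory carry at most $m\ln2$ nats about $s$. Given them and the earlier examples of the period, the current $z$ is known and $x_t$ is independent of $s$. The law of an active label has relative entropy at most $\kappa^2/(1-z_i^2)\le2\kappa^2$ with respect to the law with mean $-z_i$. By the chain rule,
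\[ I(s;\overline z)\le m+2\kappa^2\ell\le m+2048\kappa^3m^{3/2}\le2m. \]
So $Y\le4\kappa^2m$ in this case too.
\end{proof}

Thus redrawing the features cannot bring the memory below the order $T^{3/4}$ if the regret is to stay optimal. It does help with smaller budgets. Restarting the algorithm of Theorem \ref{th:2} with fresh features every $\lceil m^{4/3}\rceil$ rounds gives, for $N=R=1$ and an adaptive adversary, regret $\sqrt T+T/m^{2/3}$ up to logarithmic factors, with $O(m)$ real accumulators.

\section{Conclusion}\label{sec:5}
The guarantee that $T^{1/2}$ random features give on a fixed sequence is lost when the data respond to the predictions. We found the rate that replaces it. Against an adaptive adversary, the optimal regret takes $T^{5/4}$ features for translation invariant kernels in general, and $T^{3/4}$ per kernel, up to logarithmic factors, for Gaussian dictionaries. Against a reactive adversary the numbers are $T^{3/2}$ and $T$. One algorithm, dual averaging with clipped weights and noisy predictions, attains all four bounds.

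We did not optimize the constants and logarithms in Theorem \ref{th:2}, and we have not tested the algorithm numerically. The exact trade-off in a fixed dimension remains open, as does the case of fast eigenvalue decay, where the optimal regret is below $T^{1/2}$. We also do not know whether $T^{3/4}$ projections suffice for the Laplacian kernel.

\begin{thebibliography}{99}
\bibitem{Ahle2020} T.\,D. Ahle, M. Kapralov, J.\,B.\,T. Knudsen, R. Pagh, A. Velingker, D.\,P. Woodruff, A. Zandieh. Oblivious sketching of high-degree polynomial kernels. SODA, 2020.
\bibitem{Ahmadian2025} S. Ahmadian, E. Cohen, U. Stemmer. The cost of compression: tight quadratic black-box attacks on sketches for $\ell_2$ norm estimation. NeurIPS, 2025.
\bibitem{Azoury2001} K.\,S. Azoury, M.\,K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. Machine Learning 43, 2001.
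\bibitem{Bach2017} F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. J. Mach. Learn. Res. 18, 2017.
\bibitem{Bassily2016} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.
\bibitem{Cai2023} T.\,T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.
\bibitem{Cesa2006} N. Cesa-Bianchi, G. Lugosi. Prediction, Learning, and Games. Cambridge University Press, 2006.
\bibitem{Dubins1965} L.\,E. Dubins, L.\,J. Savage. A Tchebycheff-like inequality for stochastic processes. Proc. Natl. Acad. Sci. USA 53, 1965.
\bibitem{Dwork2015} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.
\bibitem{Fathony2021} R. Fathony, A.\,K. Sahu, D. Willmott, J.\,Z. Kolter. Multiplicative filter networks. ICLR, 2021.
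\bibitem{Foster2020} D.\,J. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.
\bibitem{Hardt2013} M. Hardt, D.\,P. Woodruff. How robust are linear sketches to adaptive inputs? STOC, 2013.
\bibitem{Hassidim2020} A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, U. Stemmer. Adversarially robust streaming algorithms via differential privacy. NeurIPS, 2020.
\bibitem{Jezequel2019} R. J\'ez\'equel, P. Gaillard, A. Rudi. Efficient online learning with kernels for adversarial large scale problems. NeurIPS, 2019.
\bibitem{Li2023} J. Li, S. Liao. Nearly optimal algorithms with sublinear computational complexity for online kernel regression. ICML, 2023.
\bibitem{Livni2017} R. Livni, D. Carmon, A. Globerson. Learning infinite layer networks without the kernel trick. ICML, 2017.
\bibitem{Lu2016} J. Lu, S.\,C.\,H. Hoi, J. Wang, P. Zhao, Z.-Y. Liu. Large scale online kernel learning. J. Mach. Learn. Res. 17, 2016.
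\bibitem{ODonnell2014} R. O'Donnell. Analysis of Boolean Functions. Cambridge University Press, 2014.
\bibitem{Peng2023} B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. FOCS, 2023.
\bibitem{Rahimi2007} A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS, 2007.
\bibitem{Rakhshan2020} B.\,T. Rakhshan, G. Rabusseau. Tensorized random projections. AISTATS, 2020.
\bibitem{Rokhlin2025} D.\,B. Rokhlin, O.\,V. Gurtovaya. Random feature-based double Vovk-Azoury-Warmuth algorithm for online multi-kernel learning. arXiv:2503.20087, 2025.
\bibitem{Shen2019} Y. Shen, T. Chen, G.\,B. Giannakis. Random feature-based online multi-kernel learning in environments with unknown dynamics. J. Mach. Learn. Res. 20, 2019.
\bibitem{Steinke2015} T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.
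\bibitem{Vovk2001} V. Vovk. Competitive on-line statistics. Int. Stat. Rev. 69, 2001.
\bibitem{Vovk2006} V. Vovk. On-line regression competitive with reproducing kernel Hilbert spaces. Theory and Applications of Models of Computation, 2006.
\end{thebibliography}

\end{document}
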